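# Learning Invertible Multiplicity Automata over Every Field from One Fixed String

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether multiplicity automata can be learned with neither equivalence queries nor randomness. Our main result concerns *invertible* automata, whose transition matrices are nonsingular. Given an alphabet and a bound $r$, we construct one string in deterministic polynomial time. Over every field, including GF(2), every invertible automaton with at most $r$ states can be learned exactly, with polynomially many field operations, from its values on the prefixes of this string. We also obtain:

—A deterministic algorithm that uses only membership queries and learns an *arbitrary* automaton with at most $r$ states to error $\delta$ under the uniform distribution on strings of length $n$. For a fixed alphabet it takes $2^{O(\sqrt{n\log(2rn/\delta)})}\,\mathrm{poly}(r)$ operations.

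—An explicit set of $N\cdot\mathrm{poly}(r/\delta)$ positions that contains a nonzero entry of every $N\times N$ matrix, over any field, with rank at most $r$ and more than $\delta N^2$ nonzero entries.

The proofs use a family of bounded-degree graphs that are expanders with respect to the distance between subspaces, with a constant independent of the field and the dimension. We obtain these graphs from the Gromov–Schoen theory of harmonic maps into buildings. We also show that in positive characteristic this kind of expansion does not follow from a spectral gap.

Additional Key Words and Phrases: Derandomization, exact learning, expanders, multiplicity automata, universal traversal sequences

## 1. Introduction

An algorithm that learns an automaton has two tasks. It must find inputs that expose all the states, and it must assemble an automaton from the answers. For multiplicity automata the second task is linear algebra on the Hankel matrix. The first is left to the teacher: the algorithms of Bergadano and Varricchio [1996], Ohnishi et al. [1994] and Beimel et al. [2000] extract the inputs they need from counterexamples to equivalence queries.

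Beimel et al. [2000, Theorem 4.3] remove these queries for a class of polynomials by evaluating the target at random points. This requires a large field, a large alphabet and random bits. We ask what can be done with none of the three. The central case is GF(2), the field they use for DNF formulas.

### 1.1. Invertible Automata

Exact learning from membership queries alone requires some restriction, because an automaton can hide a password (see Section 6). The classical restriction is that each letter permutes the states. For such automata there are explicit test strings of polynomial length. These are the universal traversal sequences for consistently labeled graphs, obtained from Reingold's connectivity algorithm [Reingold 2008; Reingold et al. 2006].

The linear counterpart is that each letter acts by a nonsingular matrix. This class includes permutation automata, unitary automata and switched nonsingular linear feedback shift registers. Over GF(2) an invertible automaton of size $r$ is also a permutation automaton, but one with up to $2^r$ states, so traversal sequences give only an exponential bound. Petreczky and Bako [2011] construct a single identifying input for reversible switched linear systems. It has exponential length, and its construction needs either the system itself or a known inverse for each input. We know of no earlier explicit test of subexponential size for invertible automata over GF(2).

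### 1.2. Hitting Sets

Two other lines of work are close to ours. The first allows matrices to be substituted for the letters. In that model Forbes and Shpilka [2013] gave quasi-polynomial identity tests and learning algorithms for noncommutative branching programs. Polynomial bounds were recently obtained by algebraic methods [OpenAI 2026; Bhardwaj et al. 2026; Lu 2026]. A matrix query combines the values of the target on exponentially many strings, whereas our learner sees only values on individual strings.

The second line seeks a small set of strings that meets every dense language in a given class. For automata of polynomial size and inputs of length $n$, such sets can be constructed with quasi-polynomial size in the deterministic case [Nisan 1992], and with size $2^{\tilde O(\sqrt n)}$ in the nondeterministic case [Cheraghchi et al. 2021]. In both cases a dense language contains a large combinatorial rectangle. This fails for multiplicity automata over GF(2), which can compute the inner product.

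### 1.3. Our Results

Throughout, the learner is given an upper bound $r$ on the size of the target, answers are exact, and a field operation takes one step.

1.3.1. *Results on Invertible Automata.* We construct, in time $\mathrm{poly}(r,|\Sigma|)$, a string such that every nonzero function computed by an invertible automaton of size at most $r$ is nonzero on one of its prefixes (Theorem 4.1). The same string works over all fields. From it we build a second string whose prefixes suffice to learn such an automaton in deterministic polynomial time (Theorem 4.5). The target is run once, on an input fixed in advance, and is never reset. The degree of the polynomial is an absolute constant, but a very large one.

1.3.2. *Results on Arbitrary Automata.* For a fixed alphabet, we construct a set of $2^{O(\sqrt{n\log(2rn/\delta)})}$ strings that hits every automaton of size $r$, over any field, that is nonzero on more than a $\delta$ fraction of $\Sigma^n$. This gives deterministic approximate learning under the uniform distribution from membership queries alone (Theorem 5.3). The proof also gives a sparse hitting set for dense matrices of low rank (Corollary 5.2).

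1.3.3. *Techniques.* Place a subspace on each vertex of a graph. We need graphs on which closeness of neighboring subspaces forces a typical subspace to be close to one fixed subspace (Theorem 3.1). Inequalities of this type hold for all expanders with a constant that depends on the dimension [Naor and Silberman 2011]. We apply the inequality about $\log r$ times, so we need an absolute constant. The requirement also differs from that of dimension expanders [Lubotzky and Zelmanov 2008; Bourgain and Yehudayoff 2013], where the designer chooses the matrices.

Our graphs are discretized quaternionic hyperbolic manifolds. Gromov and Schoen [1992], building on Corlette [1992], proved a fixed-point theorem for the action of their fundamental groups on buildings. We run that argument on a cylinder over the manifold, which gives an inequality involving neither the dimension nor the field.

We then amplify a gap in the manner of Reingold [2008] and Rozenman and Vadhan [2005]. Barycenters replace averages, as in Mendel and Naor [2013; 2014]. The passage to a single string is modeled on Hoory and Wigderson [1993]. An additional argument (Lemma 3.5) handles invariant subspaces that have no invariant complement.

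1.3.4. *Negative Results.* In every positive characteristic there are graphs with arbitrarily small second eigenvalue that violate the subspace inequality by an arbitrarily large factor (Theorem 6.1).

### 1.4. Organization

Section 2 gives definitions and standard facts. Section 3 constructs the expanders. Section 4 constructs the string and the learning algorithm. Section 5 contains further applications, and Section 6 contains the limitations.

## 2. Background

### 2.1. Multiplicity Automata

Let $\mathcal K$ be a field, $\Sigma$ a finite alphabet and $\epsilon$ the empty string. An *automaton of size $r$* consists of a row vector $\alpha$, matrices $\mu_\sigma\in\mathcal K^{r\times r}$ for $\sigma\in\Sigma$, and a column vector $\gamma$. It computes
$$f(w)=\alpha\,\mu(w)\,\gamma,\qquad \mu(\sigma_1\cdots\sigma_m)=\mu_{\sigma_1}\cdots\mu_{\sigma_m}.$$
It is *invertible* if every $\mu_\sigma$ is nonsingular. It is *minimal* if the rows $\alpha\mu(w)$ span $\mathcal K^r$ and so do the columns $\mu(w)\gamma$.

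Any automaton is made minimal by restricting to an invariant subspace and taking a quotient. Both steps preserve invertibility, since a nonsingular matrix that maps a subspace into itself maps it onto itself.

The following standard observation reduces our questions to finite fields.

LEMMA 2.1. *For every finite $E\subseteq\mathcal K$ there is a homomorphism from a subring containing $E$ to a finite field that sends no nonzero element of $E$ to $0$.*

PROOF. Take the ring generated by $E$ and the inverses of its nonzero elements, and divide by a maximal ideal. A field that is finitely generated as a ring is finite. □

### 2.2. The Learning Model

A *membership query* on $w$ returns $f(w)$. An *equivalence query* on a hypothesis returns a string where it differs from $f$, if there is one [Angluin 1988]. Our algorithms are deterministic and ask only membership queries. The prefixes of a string include $\epsilon$ and the string itself.

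### 2.3. Subspaces and Filtrations

Let $V$ be a space of dimension $r$ over a finite field. Its subspaces form a metric space under
$$\operatorname{dist}(U,W)=\dim(U+W)-\dim(U\cap W)=2\dim(U+W)-\dim U-\dim W.$$

To average subspaces we need a larger space. A *filtration* is a function $\varphi:V\setminus\{0\}\to\mathbb R$ such that $V_a(\varphi)=\{v:\varphi(v)\ge a\}\cup\{0\}$ is a subspace for every $a$. A basis $e_1,\dots,e_r$ is *adapted* to $\varphi$ if $\varphi(\sum x_ie_i)=\min\{\varphi(e_i):x_i\ne0\}$.

We use the following standard facts (see Cornut [2020] and Bridson and Haefliger [1999, Ch. II.10]). Any two filtrations have a common adapted basis, and
$$d(\varphi,\psi)^2=\sum_i\big(\varphi(e_i)-\psi(e_i)\big)^2$$
does not depend on its choice. With this metric the filtrations form a complete, locally compact CAT(0) space $X(V)$. It is the product of $\mathbb R$ and the Euclidean cone over the spherical building of $V$. The filtrations adapted to one basis form a copy of $\mathbb R^r$, called an *apartment*. The group $GL(V)$ acts isometrically by $(g\varphi)(v)=\varphi(g^{-1}v)$.

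A subspace $U$ gives the filtration $1_U$, equal to $1$ on $U$ and $0$ elsewhere. Computing in a common adapted basis shows that
$$d(1_U,1_W)^2=\operatorname{dist}(U,W),\qquad \operatorname{dist}\big(U,V_{1/2}(\theta)\big)\le4\,d(1_U,\theta)^2, \tag{1}$$
and that $|\varphi(v)-\psi(v)|\le d(\varphi,\psi)$ for all $v\neq0$.

Every random point $\varphi$ of $X(V)$ with finitely many values has a *barycenter* $b(\varphi)$. For every point $z$, and every pair of jointly distributed random points $\varphi,\varphi'$,
$$\mathbb E\,d(\varphi,z)^2\ge\mathbb E\,d(\varphi,b(\varphi))^2+d(b(\varphi),z)^2, \tag{2}$$
$$d(b(\varphi),b(\varphi'))\le\mathbb E\,d(\varphi,\varphi'). \tag{3}$$
See Sturm [2003, Proposition 4.4 and Theorem 6.3].

## 3. Expanders for Subspaces

Graphs are undirected and may have loops and multiple edges. In an expectation over a regular graph, $c$ is a uniform vertex and $c'$ is a uniform neighbor of $c$.

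THEOREM 3.1. *There are absolute constants $D$ and $C\ge1$, and $D$-regular graphs $H_N$ on $\{1,\dots,N\}$ constructible in time $\mathrm{poly}(N)$, with the following property. For every finite-dimensional space $V$ over a finite field and all $\varphi_1,\dots,\varphi_N\in X(V)$, there is $z\in X(V)$ such that*
$$\mathbb E\,d(\varphi_c,z)^2\le C\;\mathbb E\,d(\varphi_c,\varphi_{c'})^2 .$$

We first prove the inequality on manifolds and then discretize it. The later sections use only the statements of Theorem 3.1 and Lemma 3.5.

### 3.1. The Inequality on Manifolds

The *energy* of a map $u$ from a Riemannian manifold to $X(V)$ is $E(u)=\int|\nabla u|^2$. We rely on the following theorem.

THEOREM 3.2 [GROMOV AND SCHOEN 1992, Section 1 and Theorems 2.4 and 6.4]. *Let $\Omega$ be a compact connected Riemannian manifold with nonempty smooth boundary, and let $u^0:\Omega\to X(V)$ be Lipschitz. There is a map $u$ of least energy with the boundary values of $u^0$. It has the following properties.*

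(a) *It is locally Lipschitz in the interior.*

(b) *Outside a relatively closed set $\mathcal S$ of Hausdorff codimension at least two, every interior point has a neighborhood that $u$ maps into one apartment. There $u$ is a smooth harmonic map to $\mathbb R^r$.*

(c) *For every compact subdomain $\Omega_1$ of the interior there are Lipschitz functions $\psi_i:\Omega\to[0,1]$ that vanish near $\mathcal S\cap\Omega_1$, tend to $1$ outside $\mathcal S$, and satisfy $\int_{\Omega_1}|\nabla^2u|\,|\nabla\psi_i|\to0$.*

Gromov and Schoen prove this for a class of complexes that includes the locally finite Euclidean buildings. This covers $X(V)$ as follows. On the factor $\mathbb R$ the minimizer is an ordinary harmonic function. In the other factor, a ball about the apex is isometric, after rescaling, to a ball about a vertex of the building of $SL_r(\mathbb F_q(\!(t)\!))$. A minimizer stays in any ball that contains its boundary values.

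Our domains are quotients of the quaternionic hyperbolic plane $\mathbf H$, a symmetric space of real dimension $8$. Locally it carries orthogonal almost complex structures $J_1,J_2,J_3$ with $J_1J_2=J_3=-J_2J_1$. Their span is parallel, so they can be chosen to have zero covariant derivative at any given point. With the convention $R(x,y)=[\nabla_x,\nabla_y]-\nabla_{[x,y]}$, the curvature is [Ishihara 1974]
$$-R(x,y)w=\langle y,w\rangle x-\langle x,w\rangle y+\sum_{a=1}^3\Big(\langle J_ay,w\rangle J_ax-\langle J_ax,w\rangle J_ay+2\langle x,J_ay\rangle J_aw\Big).$$
For an orthonormal basis $e_1,\dots,e_8$ this gives
$$\mathrm{Ric}(w,w)=-16|w|^2,\qquad \sum_iR(e_i,J_ae_i)=16J_a. \tag{4}$$
To check the second identity, substitute $x=e_i$ and $y=J_ae_i$ in the formula for $-R$ and sum over $i$. The first two terms contribute $-2J_a$, the summand with index $a$ contributes $-18J_a$, and each of the other two summands contributes $2J_a$.

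For a symmetric operator $B$ put $\Pi B=\frac14(B-\sum_aJ_aBJ_a)$. This is the average of the conjugates of $B$ by $1,J_1,J_2,J_3$. Hence $\Pi$ is an orthogonal projection, and it does not depend on the choice of the $J_a$. The next lemma is a form of the Bochner identity of Corlette [1992].

LEMMA 3.3. *Let $h$ be a smooth real function on an open subset of $\mathbf H$, with Hessian $B$ and Laplacian $\Delta h=\operatorname{tr}B$. The vector field $Z(h)=4(\Pi B)\nabla h-(\Delta h)\nabla h$ satisfies*
$$\operatorname{div}Z(h)=4|\Pi B|^2-(\Delta h)^2+8|\nabla h|^2 .$$

PROOF. The usual Bochner formula and (4) give
$$\operatorname{div}\big(B\nabla h-(\Delta h)\nabla h\big)=|B|^2-(\Delta h)^2-16|\nabla h|^2 .$$
Let $J=J_a$, and work at a point where $\nabla J=0$. Since $J$ is skew and $\nabla_{e_i}B$ is symmetric,
$$\operatorname{div}(JBJ\nabla h)=\operatorname{tr}(JBJB)-\Big\langle J\nabla h,\ \sum_i(\nabla_{e_i}B)Je_i\Big\rangle .$$
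The last sum is unchanged when the basis $(e_i)$ is replaced by $(Je_i)$. It therefore equals
$$\tfrac12\sum_i\big((\nabla_{e_i}B)Je_i-(\nabla_{Je_i}B)e_i\big)=\tfrac12\sum_iR(e_i,Je_i)\nabla h=8J\nabla h .$$
Thus $\operatorname{div}(JBJ\nabla h)=\operatorname{tr}(JBJB)-8|\nabla h|^2$. Subtract this identity for $a=1,2,3$ from the first one, and use
$$|B|^2-\sum_a\operatorname{tr}(J_aBJ_aB)=4\operatorname{tr}((\Pi B)B)=4|\Pi B|^2.\qquad\square$$

LEMMA 3.4. *Let $M$ be the quotient of $\mathbf H$ by a torsion-free cocompact lattice in $Sp(2,1)$. For every Lipschitz map $u_0:M\to X(V)$ there is $z\in X(V)$ with*
$$\int_Md(u_0,z)^2\le400\,E(u_0).$$

PROOF. We first find a Lipschitz map $u_1:M\to X(V)$ such that
$$E(u_1)\le\tfrac14E(u_0),\qquad\int_Md(u_0,u_1)^2\le100\,E(u_0). \tag{5}$$
Apply Theorem 3.2 to $\Omega=M\times[-5,5]$ and $u^0(x,t)=u_0(x)$. The minimizer $u$ has energy at most $10E(u_0)$. Write $\dot u$ and $\ddot u$ for its derivatives in $t$, and $\nabla_M$ for the gradient along $M$.

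Near a point outside $\mathcal S$, let $h_1,\dots,h_r$ be the coordinates of $u$ in an apartment. Define
$$Z=\sum_kZ\big(h_k(\cdot,t)\big),\qquad Y=\sum_k\dot h_k\,\nabla\dot h_k .$$
Two isometric embeddings of one set in $\mathbb R^r$ differ by a Euclidean motion, and these expressions are invariant under such motions. So $Z$ and $Y$ are well-defined smooth vector fields outside $\mathcal S$. Both are $O(|\nabla u|\,|\nabla^2u|)$, and $Z$ is tangent to $M$.

Each $h_k$ is harmonic on the product. Hence $\Delta_Mh_k=-\ddot h_k$, and $\dot h_k$ is harmonic as well. By Lemma 3.3,
$$\operatorname{div}Z\ge8|\nabla_Mu|^2-|\ddot u|^2,\qquad\operatorname{div}Y=|\nabla\dot u|^2\ge|\ddot u|^2 .$$

Let $\eta(t)=\max(0,1-|t|/4)$, and take the functions $\psi_i$ for $\Omega_1=M\times[-4,4]$. The function $\eta^2\psi_i$ has compact support outside $\mathcal S$. Integrating $\eta^2\psi_i\operatorname{div}(Z+2Y)$ by parts gives
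$$\int\eta^2\psi_i\big(8|\nabla_Mu|^2+|\ddot u|^2\big)\le-\int\eta^2\langle\nabla\psi_i,Z+2Y\rangle-4\int\psi_i\,\eta\dot\eta\,\langle\dot u,\ddot u\rangle .$$
The first term on the right tends to $0$, by (a) and (c). The second is at most $\int\psi_i(\eta^2|\ddot u|^2+4\dot\eta^2|\dot u|^2)$. Cancel the terms containing $\ddot u$, which are finite for each $i$, and let $i\to\infty$. We obtain
$$8\int\eta^2|\nabla_Mu|^2\le4\int\dot\eta^2|\dot u|^2\le\tfrac52E(u_0).$$

Since $\int\eta^2\,dt=8/3$, some slice $u_1=u(\cdot,t)$ with $|t|<4$ has energy at most $\frac{15}{128}E(u_0)$. It is Lipschitz by (a). For almost every $x$, the Cauchy–Schwarz inequality gives
$$d(u_0(x),u_1(x))^2\le10\int_{-5}^5|\dot u(x,s)|^2\,ds.$$
Integrating over $M$ proves (5).

Repeating this step yields maps $u_k$ with $E(u_k)\le4^{-k}E(u_0)$, all within $L^2$-distance $20\sqrt{E(u_0)}$ of $u_0$. The space $X(V)$ is a cone over a finite complex, so it has a bi-Lipschitz embedding in a Euclidean space. The ordinary Poincaré inequality, with a constant that may depend on $M$ and $V$, then shows that $\iint d(u_k(x),u_k(y))^2\to0$. So the distance from $u_k$ to the constant maps tends to $0$. It follows that $\inf_z\int d(u_0,z)^2\le400E(u_0)$. The infimum is attained because closed balls in $X(V)$ are compact. □

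### 3.2. The Graphs

PROOF OF THEOREM 3.1. Let $\mathcal O$ be the ring of quaternions with coordinates in $\mathbb Z[\sqrt2]$. Consider the group of matrices in $GL_3(\mathcal O)$ that preserve the form
$$|x_1|^2+|x_2|^2-\sqrt2\,|x_3|^2.$$
The Galois conjugate of this form is positive definite, so the group is a cocompact lattice in $Sp(2,1)$ [Borel and Harish-Chandra 1962; Mostow and Tamagawa 1962]. It acts faithfully on $\mathcal O^3\cong\mathbb Z^{24}$.

For $j\ge2$, let $\Gamma_j$ consist of the elements congruent to the identity modulo $2^j$, and put $\Gamma=\Gamma_2$. These groups are torsion-free by Minkowski's lemma. The orders of the quotients $G_j=\Gamma_j\backslash\Gamma$ tend to infinity, and consecutive orders differ by a factor of at most $2^{576}$.

Fix a bounded fundamental domain $F$ for $\Gamma$ and an open ball $F'\supseteq\overline F$. Fix also a smooth, compactly supported function $p\ge0$ with $\sum_{g\in\Gamma}p(g^{-1}x)=1$ for all $x$. Let $Q$ be a finite symmetric generating set of $\Gamma$ that contains every $s$ with $p(s^{-1}x)\ne0$ for some $x\in F'$. The implied constants below depend only on these choices.

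Given $(\varphi_g)_{g\in G_j}$, regard it as a function on $\Gamma$, and put $m_g=\max_{s\in Q}d(\varphi_g,\varphi_{gs})$. Let $u_0(x)$ be the barycenter of the points $\varphi_g$ with weights $p(g^{-1}x)$. This defines a map on $M=\Gamma_j\backslash\mathbf H$.

On $gF'$ only the points $\varphi_{gs}$ with $s\in Q$ have positive weight. By (3), on this set $u_0$ stays within $m_g$ of $\varphi_g$ and is $O(m_g)$-Lipschitz. The sets $gF$, one for each element of $G_j$, tile $M$. Hence $E(u_0)=O(\sum_gm_g^2)$, and Lemma 3.4 gives a point $z$ with
$$\sum_{g\in G_j}d(\varphi_g,z)^2=O\Big(\sum_{g\in G_j}\sum_{s\in Q}d(\varphi_g,\varphi_{gs})^2\Big). \tag{6}$$

Given $N$, take the least $j$ with $|G_j|\ge N$. Build the Cayley graph of $G_j$ with respect to $Q$, by breadth-first search on matrices modulo $2^j$. Merge its vertices into $N$ nonempty classes of size at most $2^{576}$, and add loops to reach a fixed degree $D$. This is $H_N$. The required inequality is (6) for families that are constant on each class. □

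The set $Q$ and the constants $C,D$ are a fixed finite amount of data, which we build into our algorithms.

### 3.3. Growth of Spans

Theorem 3.1 will tell us that a slowly growing family of subspaces is *close* to one fixed subspace. We need the family to fill the whole space *exactly*, after logarithmically many steps. The next lemma provides this.

LEMMA 3.5. *Let $\dim V\le r$, let $\mathcal L$ be a set of subspaces of $V$ that contains $0$, and let $U_0\subseteq U_1\subseteq\cdots$ be a random chain of subspaces. Put*
$$a_t(W)=\mathbb E\dim(U_t+W)-\dim W.$$
*Let $\kappa\ge1$ and $0<\tau,\delta\le1$. Suppose that every $W\in\mathcal L$ satisfies:*

(a) *$a_0(W)\ge\tau$, unless $W=V$;*

(b) *for every $t$ there is $W'\in\mathcal L$ with $W'\supseteq W$ and*
$$\mathbb E\operatorname{dist}(U_t+W,W')\le\kappa\big(a_{t+1}(W)-a_t(W)\big).$$

*Then $\mathbb E\operatorname{codim}U_T\le\delta$ for some $T=O(\kappa\log(2r/(\tau\delta)))$ that depends only on $\kappa,r,\tau,\delta$.*

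PROOF. The left side in (b) equals $p+q$, where
$$p=a_t(W'),\qquad q=\dim W'-\mathbb E\dim\big((U_t+W)\cap W'\big).$$
Let $L=\lceil3\kappa\rceil$. We prove by induction on $j$ that, for all $W\in\mathcal L$,
$$a_{jL}(W)<2^j\tau\quad\Longrightarrow\quad\operatorname{codim}W\le\tfrac32\,a_{jL}(W). \tag{7}$$
For $j=0$ this follows from (a).

Let $j\ge1$ and $a=a_{jL}(W)<2^j\tau$. Some $t$ with $(j-1)L\le t<jL$ has $a_{t+1}(W)-a_t(W)\le a/L$. For this $t$, (b) gives $W'$ with $p+q\le a/3$. Then $a_{(j-1)L}(W')\le p<2^{j-1}\tau$, so $\operatorname{codim}W'\le\frac32p$ by induction. Also $\dim W'-\dim W\le q+a$. Together these give
$$\operatorname{codim}W\le a+q+\tfrac32p\le\tfrac32a,$$
which proves (7).

Take the least $j$ with $2^j\tau>r$. By (7), $\operatorname{codim}W'\le\frac32a_t(W')$ for all $W'\in\mathcal L$ and all $t\ge jL$. For such $t$, put $n_t=\mathbb E\operatorname{codim}U_t$ and apply (b) with $W=0$:
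$$n_t\le\operatorname{codim}W'+q\le\tfrac32(p+q)\le\tfrac32\kappa\,(n_t-n_{t+1}).$$
So $n_{t+1}\le(1-\frac2{3\kappa})n_t$ from step $jL$ on. Since $n_{jL}\le r$, the lemma follows. □

## 4. The Algorithm

Call a string *$r$-universal* if every nonzero function computed by an invertible automaton of size at most $r$, over any field, is nonzero on some prefix of it.

THEOREM 4.1. *An $r$-universal string over $\Sigma$ can be constructed deterministically in time $\mathrm{poly}(r,|\Sigma|)$.*

We prove this in Sections 4.1 and 4.2, and derive the learner in Section 4.3.

### 4.1. A List of Strings with Constant Gap

Fix $\Sigma$ and $r$. A *representation* is a space $V$ of dimension at most $r$ over a finite field, together with maps $\mu_\sigma\in GL(V)$. We write $w\varphi$ for $\mu(w)\varphi$.

Let $\nu(\varphi)$ be the distance from $\varphi$ to the set of filtrations fixed by every letter. For a family $\Phi=(\varphi_c)$, let $\nu(\Phi)^2$ be the minimum of $\mathbb E\,d(\varphi_c,\theta)^2$ over fixed filtrations $\theta$. These minima exist, since the fixed filtrations form a nonempty closed set.

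A list of strings $S=(s_1,\dots,s_N)$ has *gap* $\beta\in(0,1]$ if, in every representation and for every $\varphi$,
$$\mathbb E\,d(s_c\varphi,\varphi)^2\ge\beta\,\nu(\varphi)^2 .$$

CLAIM 4.2. *The list of all letters has gap $1/(|\Sigma|r^3)$.*

PROOF. Let $\rho=\max_\sigma d(\sigma\varphi,\varphi)$. Call a value $a$ of $\varphi$ a *cut* if $\varphi$ takes no value in $[a-\rho,a)$. The least value is a cut.

If $a$ is a cut and $\varphi(v)\ge a$, then $\varphi(\mu_\sigma^{-1}v)\ge a-\rho$, and hence $\varphi(\mu_\sigma^{-1}v)\ge a$. So $V_a(\varphi)$ is invariant. Rounding each value of $\varphi$ down to the nearest cut therefore gives a fixed filtration. Since $\varphi$ has at most $r$ values, each moves by at most $r\rho$. Thus
$$\nu(\varphi)^2\le r^3\rho^2\le r^3|\Sigma|\;\mathbb E_\sigma\, d(\sigma\varphi,\varphi)^2.\qquad\square$$

CLAIM 4.3. *Let $S=(s_1,\dots,s_N)$ have gap $\beta$, and let $\Phi=(\varphi_c)$ be indexed by the vertices of $H_N$. If $\mathbb E\,d(\varphi_c,\varphi_{c'})^2\le\rho^2$ and $\mathbb E\,d(s_c\varphi_c,\varphi_c)^2\le\rho^2$, then $\nu(\Phi)^2\le16C\rho^2/\beta$.*

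PROOF. Write $\|\cdot\|$ for the root mean square. Theorem 3.1 gives $z$ with $\|d(\varphi_c,z)\|\le\sqrt C\rho$. Since the $s_c$ act isometrically, $\|d(s_cz,z)\|\le(2\sqrt C+1)\rho$. Hence
$$\nu(\Phi)\le\sqrt C\rho+\nu(z)\le\sqrt C\rho+(2\sqrt C+1)\rho/\sqrt\beta\le4\rho\sqrt{C/\beta}.\qquad\square$$

Put $C_1=64C(D+2)$, $\ell=\lceil8C_1\rceil$ and $\beta_0=1/(4\ell)$. Given $S=(s_1,\dots,s_N)$, define $D+2$ labeled *moves* from each vertex $c$ of $H_N$:

—one move along each edge, labeled $\epsilon$;

—one move from $c$ to itself, labeled $\epsilon$;

—one move from $c$ to itself, labeled $s_c$.

Each vertex is also entered by exactly $D+2$ moves. Let $S'$ be the list that contains the string $w_\ell\cdots w_1$ for each walk of $\ell$ moves with successive labels $w_1,\dots,w_\ell$.

CLAIM 4.4. *If $S$ has gap $\beta$, then $S'$ has gap $\min(2\beta,\beta_0)$.*

PROOF. For families $\Phi=(\varphi_c)$ and $\Psi=(\psi_c)$, let $e(\Phi,\Psi)$ be the mean of $d(w\varphi_c,\psi_{c''})^2$ over all moves $c\to c''$, where $w$ is the label of the move. Each of
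$$\mathbb E\,d(\varphi_c,\psi_{c'})^2,\qquad\mathbb E\,d(\varphi_c,\psi_c)^2,\qquad\mathbb E\,d(s_c\varphi_c,\psi_c)^2$$
is at most $(D+2)e(\Phi,\Psi)$. By the triangle inequality, Claim 4.3 applies with $\rho^2=4(D+2)e(\Phi,\Psi)$. It gives
$$e(\Phi,\Psi)\ge\beta\,\nu(\Phi)^2/C_1. \tag{8}$$
Moreover, $d(\varphi_c,\theta)=d(w\varphi_c,\theta)$ for every fixed $\theta$, so
$$\nu(\Phi)\le\nu(\Psi)+\sqrt{e(\Phi,\Psi)}. \tag{9}$$

Now fix $\varphi$, and let $\Phi_0$ be the constant family $\varphi$. Let $\Phi_{i+1}(c'')$ be the barycenter of the points $w\Phi_i(c)$ over the moves $c\to c''$ that enter $c''$. Put $e_i=e(\Phi_i,\Phi_{i+1})$. For a uniform walk $c_0,\dots,c_\ell$ with labels $w_1,\dots,w_\ell$, define
$$A_i=\mathbb E\,d\big(w_\ell\cdots w_{i+1}\Phi_i(c_i),\varphi\big)^2 .$$
Conditioned on $c_{i+1}$ and on the later moves, move $i+1$ is uniform among the moves that enter $c_{i+1}$. Applying (2) with $z=\mu(w_\ell\cdots w_{i+2})^{-1}\varphi$ gives $A_i\ge e_i+A_{i+1}$. Therefore
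$$\mathbb E_{s\in S'}\,d(s\varphi,\varphi)^2=A_0\ge\sum_{i<\ell}e_i .$$

If $\nu(\Phi_i)\ge\nu(\varphi)/2$ for all $i<\ell$, then by (8) the sum is at least $\ell\beta\nu(\varphi)^2/(4C_1)\ge2\beta\nu(\varphi)^2$. Otherwise (9) gives $\sum_i\sqrt{e_i}\ge\nu(\varphi)/2$. By the Cauchy–Schwarz inequality, the sum is then at least $\beta_0\nu(\varphi)^2$. □

Start with the list of letters and apply the operation $S\mapsto S'$ a total of $\lceil\log_2(2|\Sigma|r^3)\rceil$ times. Each application multiplies the number of strings by $(D+2)^\ell$ and their maximum length by at most $\ell$. So in time $\mathrm{poly}(r,|\Sigma|)$ we obtain a list with gap $\beta_0$.

### 4.2. The Universal String

PROOF OF THEOREM 4.1. Let $(s_1,\dots,s_N)$ be the list just constructed. For each vertex $c$ of $H_N$ define
$$u_c^{(0)}=\epsilon,\qquad u_c^{(t+1)}=u_c^{(t)}\,u_c^{(t)}\,s_c\,u_c^{(t)}\prod_{c'}\big(u_c^{(t)}u_{c'}^{(t)}\big),$$
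where the product is a concatenation over the $D$ neighbors of $c$. We output $u=u_1^{(T)}\cdots u_N^{(T)}$, for a value $T=O(\log2r)$ chosen below. If $\lambda_t$ is the maximum length at stage $t$, then $\lambda_{t+1}\le(2D+3)\lambda_t+\max_c|s_c|$. Hence the construction takes polynomial time.

Suppose that an invertible automaton of size at most $r$ vanishes on all prefixes of $u$ but not on some string $w_0$. Apply Lemma 2.1 to its entries, the determinants of its matrices and $f(w_0)$. This lets us assume that the field is finite. Let $V$ be the span of the columns $\mu(w)\gamma$. For a string $x$ define
$$O(x)=\operatorname{span}\{\mu(y)\gamma: y\text{ is a prefix of }x\},\qquad P(x)=\mu(x)^{-1}O(x).$$
We show that $O(u)=V$. This is a contradiction, because $\alpha$ annihilates $O(u)$ but not $\mu(w_0)\gamma$.

If $w=y\,x\,s\,x'\,y'$, then $O(w)$ contains $\mu(yx)\big(P(x)+\mu(s)O(x')\big)$. Since $\mu(yx)$ is nonsingular,
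$$\dim O(w)\ge\dim\big(P(x)+\mu(s)O(x')\big). \tag{10}$$

We apply Lemma 3.5 with $U_t=O(u_c^{(t)})$ for a uniform $c$, and with $\mathcal L$ the set of invariant subspaces of $V$. Condition (a) holds with $\tau=1$, since no proper invariant subspace contains $\gamma$.

For (b), first take $W=0$. Write $O_c=O(u_c^{(t)})$, $P_c=P(u_c^{(t)})$ and $\xi=a_{t+1}(0)-a_t(0)$. The string $u_c^{(t+1)}$ contains the substrings
$$u_c^{(t)}u_c^{(t)},\qquad u_c^{(t)}s_cu_c^{(t)},\qquad u_c^{(t)}u_{c'}^{(t)}.$$
By (10), each of
$$\mathbb E\operatorname{dist}(P_c,O_c),\qquad\mathbb E\operatorname{dist}(P_c,\mu(s_c)O_c),\qquad\mathbb E\operatorname{dist}(P_c,O_{c'})$$
is therefore at most $2\xi$. By the triangle inequality and (1), the family $(1_{O_c})$ satisfies the hypotheses of Claim 4.3 with $\rho^2=4\xi$. So some fixed filtration $\theta$ has
$$\mathbb E\,d(1_{O_c},\theta)^2\le64C\xi/\beta_0.$$
The subspace $W'=V_{1/2}(\theta)$ is invariant, and by (1) it satisfies (b) with $\kappa=256C/\beta_0$. For any other $W\in\mathcal L$, the same argument applies to the representation $V/W$ and the image of $\gamma$.

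Let $T$ be given by Lemma 3.5 with $\delta=1/2$. It depends only on $r$. Then $O(u_c^{(T)})=V$ for some $c$. Since $u_c^{(T)}$ is a substring of $u$, (10) gives $O(u)=V$. □

### 4.3. Learning from One String

Let $u$ be $r$-universal, and consider an invertible automaton of size at most $r$. The columns $\mu(y)\gamma$, for prefixes $y$ of $u$, span all the columns $\mu(w)\gamma$. Otherwise some choice of $\alpha$ would contradict universality. By varying $\gamma$, we see that the same holds for the rows.

For a string $x$, let $\hat F_x$ be the row vector of the values $f(xy)$, where $y$ ranges over the prefixes of $u$. This is a restricted row of the Hankel matrix. A single run cannot in general show both $\hat F_x$ and $\hat F_{x\sigma}$, but it can show $\hat F_x$ and $\hat F_{xu\sigma}$. We therefore learn the action of $u\sigma$ and divide by the action of $u$. Let $\Sigma_\epsilon=\Sigma\cup\{\epsilon\}$.

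1. Construct an $r$-universal string $u$ over $\Sigma$. Construct an $r$-universal string $\tau_1\cdots\tau_m$ over $\Sigma_\epsilon$, regarded as an alphabet of $|\Sigma|+1$ letters.

2. Let $z$ be the concatenation of the blocks $u\sigma u$ for $\sigma\in\Sigma_\epsilon$, and let $p_\sigma$ be the part of $z$ before the block of $\sigma$. Put $x_j=z\tau_1z\tau_2\cdots z\tau_j$ for $0\le j\le m$, and put $w^*=x_mz$.

3. Query $f$ on all prefixes of $w^*$. This gives $\hat F_{x_j}$, $\hat F_{x_jp_\sigma}$ and $\hat F_{x_jp_\sigma u\sigma}$ for all $j$ and all $\sigma\in\Sigma_\epsilon$.

4. Let $\hat V$ be the span of the $\hat F_{x_j}$. For each $\sigma\in\Sigma_\epsilon$, find the linear map $L_\sigma$ of $\hat V$ such that $\hat F_{x_jp_\sigma}L_\sigma=\hat F_{x_jp_\sigma u\sigma}$ for all $j$.

5. Output the automaton on $\hat V$ with initial vector $\hat F_\epsilon$ and transitions $L_\epsilon^{-1}L_\sigma$, whose output is the coordinate indexed by $\epsilon$.

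THEOREM 4.5. *Let $f$ be computed by an invertible automaton of size at most $r$ over any field. The algorithm outputs a minimal automaton for $f$ in $\mathrm{poly}(r,|\Sigma|)$ steps. It is deterministic, and it queries only the prefixes of a string $w^*$ that depends on $r$ and $\Sigma$ alone.*

PROOF. Take a minimal invertible automaton $(\alpha,\mu,\gamma)$ for $f$. For a row vector $v$, let $\iota(v)=(v\mu(y)\gamma)_y$, where $y$ ranges over the prefixes of $u$. The map $\iota$ is injective because $u$ is universal, and $\hat F_x=\iota(\alpha\mu(x))$.

Consider the invertible automaton over $\Sigma_\epsilon$ with initial vector $\alpha$ and matrices $\mu(z\tau)$. The span of its rows contains $\alpha$. It is invariant under $\mu(z)$ and each $\mu(z\sigma)$, and hence under $\mu(z)^{-1}\mu(z\sigma)=\mu_\sigma$. By minimality it is the whole space.

Since $\tau_1\cdots\tau_m$ is universal, the vectors $\alpha\mu(x_j)$ span the whole space. For each $\sigma$, so do the vectors $\alpha\mu(x_jp_\sigma)$. Thus $\iota$ is an isomorphism onto $\hat V$. The map $L_\sigma$ exists, is unique, and corresponds under $\iota$ to $\mu(u)\mu(\sigma)$. So $L_\epsilon^{-1}L_\sigma$ corresponds to $\mu_\sigma$, and the output is isomorphic to $(\alpha,\mu,\gamma)$. The time bound follows from Theorem 4.1 and Gaussian elimination. □

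## 5. Further Positive Results

### 5.1. Arbitrary Automata

We now drop invertibility and ask for approximate learning. Let $B_T(c)$ be the ball of radius $T$ about $c$ in $H_N$. We first show that these balls can replace random samples for the purpose of spanning.

THEOREM 5.1. *For every $r\geq1$ and $0<\delta<1$ there is $T=O(\log(2r/\delta))$ with the following property. Let $v_1,\dots,v_N$ be vectors in a space of dimension at most $r$ over any field. For all but a $\delta$ fraction of the vertices $c$, the span of $\{v_i:i\in B_T(c)\}$ contains all but a $\delta$ fraction of $v_1,\dots,v_N$.*

PROOF. Apply Lemma 2.1 to all minors of the matrix formed by the vectors. This preserves the rank of every subset, so we may assume that the field is finite.

Let $\tau=\delta/r$, and let the subspace $V$ minimize $\Pr_i[v_i\notin V]+\tau\dim V$. Comparison with the whole space gives $\Pr[v_i\notin V]\le\delta$. Comparison with a subspace $W\subsetneq V$ gives $\Pr[v_i\in V\setminus W]\ge\tau$. Replace the vectors outside $V$ by $0$.

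Apply Lemma 3.5 with $\mathcal L$ the set of all subspaces of $V$, and with $U_t(c)$ the span of the vectors in $B_t(c)$. We have just verified (a). For neighbors $c,c'$ we have $U_t(c)+U_t(c')\subseteq U_{t+1}(c)$. So the mean distance between their images in $V/W$ is at most $2(a_{t+1}(W)-a_t(W))$. Theorem 3.1 and (1) now give (b) with $\kappa=8C$.

Thus $\mathbb E\operatorname{codim}_VU_T(c)\le\delta$, and $U_T(c)=V$ for all but a $\delta$ fraction of the vertices. □

COROLLARY 5.2. *Given $N$, $r$ and $\delta$, one can construct in time $\mathrm{poly}(N,r,1/\delta)$ a set of $N\cdot\mathrm{poly}(r/\delta)$ positions with the following property. Every $N\times N$ matrix of rank at most $r$, over any field, that vanishes on these positions has at most $\delta N^2$ nonzero entries.*

PROOF. Take the pairs $(c,i)$ with $i\in B_T(c)$, and apply Theorem 5.1 with $\delta/2$ to the columns. Row $c$ vanishes on every column in the span of the columns indexed by $B_T(c)$. □

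THEOREM 5.3. *Fix $\Sigma$. Let $n,r\ge1$ and $0<\delta<1$, and put $\Lambda=\sqrt{n\log_2(2rn/\delta)}$.*

(1) *In time $2^{O(\Lambda)}$ one can construct a set $\mathcal H\subseteq\Sigma^n$ such that every automaton of size at most $r$, over any field, that vanishes on $\mathcal H$ is nonzero on at most a $\delta$ fraction of $\Sigma^n$.*

(2) *Given membership queries to an automaton of size at most $r$ over any field, a deterministic algorithm finds, in $2^{O(\Lambda)}\mathrm{poly}(r)$ steps, an automaton that agrees with it on all but a $\delta$ fraction of $\Sigma^n$.*

PROOF. (1) Let $b=\lceil\Lambda\rceil$. If $b>n$, take $\mathcal H=\Sigma^n$. Otherwise let $k=\lfloor n/b\rfloor$, and identify $\Sigma^b$ with the vertices of $H_N$ for $N=|\Sigma|^b$. Take $T$ from Theorem 5.1 for dimension $r^2$ and error $\delta/(2n)$, and put
$$\mathcal H=\bigcup_{c}B_T(c)^k\,\Sigma^{\,n-kb}.$$
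This set has size at most $|\Sigma|^{2b}(D+1)^{Tk}=2^{O(\Lambda)}$.

Apply Theorem 5.1 to the matrices $\mu(x)$ for $x\in\Sigma^b$. For some $c$, the matrices indexed by $B_T(c)$ span all but a $\delta/(2n)$ fraction of them. With probability at least $1-\delta$, all $k$ blocks of a uniform string have their matrices in this span. If $f$ vanishes on $\mathcal H$, then by multilinearity it vanishes on every such string.

(2) The algorithm of Beimel et al. [2000, Theorem 3.3] is deterministic, and its time is polynomial in $r$ and the length of the counterexamples. Allowing for its adjustment of $f(\epsilon)$, it asks at most $r+1$ equivalence queries, on automata of size at most $r+2$.

Construct $\mathcal H$ for size $2r+2$ and query $f$ on all of it. Answer each equivalence query with a counterexample from $\mathcal H$. When the hypothesis $h$ has none, output $h$. Part (1), applied to $f-h$, bounds its error. □

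### 5.2. Automata over the Integers Modulo $m$

Since one string works in all characteristics, it also works modulo composite numbers.

COROLLARY 5.4. *Let $u$ be $r$-universal and let $m\ge2$. An automaton of size at most $r$ with invertible matrices over $\mathbb Z/m\mathbb Z$ that vanishes on the prefixes of $u$ vanishes everywhere.*

PROOF. Let $A$ be the additive group generated by all the columns $\mu(w)\gamma$, and let $A'$ be the subgroup generated by the columns of the prefixes of $u$. For each prime $p$ dividing $m$, the quotient $A/pA$ has dimension at most $r$ over $\mathrm{GF}(p)$, and the letters act on it invertibly. Universality gives $A=A'+pA$. So multiplication by $m$ is surjective on $A/A'$, which forces $A=A'$. □

### 5.3. Noncommutative Polynomials

A function $f$ with finite support is the coefficient function of a noncommutative polynomial. The functions on $\Sigma^n$ studied by Beimel et al. [2000] are of this kind. Our string gives a new proof of the polynomial bounds for matrix queries cited in Section 1.2. The matrices are far larger than in those works, but they have entries $0$ and $1$ and do not depend on the field.

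COROLLARY 5.5. *In time $\mathrm{poly}(r,|\Sigma|)$ one can construct $0/1$ matrices $(X_\sigma)_{\sigma\in\Sigma}$ with the following property. Over any field, every finitely supported $f$ with an automaton of size at most $r$ can be learned in deterministic polynomial time from the single matrix $f(X)=\sum_wf(w)X_w$, where $X_w$ is the product of the matrices along $w$.*

PROOF. Write $w^*=\sigma_1\cdots\sigma_k$. For $0\le i,j\le k$, let $(X_\sigma)_{ij}$ be $1$ if $i<j$ and $\sigma_j=\sigma$, and $0$ otherwise. Then $\sum_{j\le t}(X_w)_{0j}$ counts the occurrences of $w$ as a subsequence of $\sigma_1\cdots\sigma_t$. For a minimal automaton of $f$ this gives
$$\sum_{j\le t}f(X)_{0j}=\alpha(I+\mu_{\sigma_1})\cdots(I+\mu_{\sigma_t})\gamma .$$
Minimality and finite support imply that each $\mu_\sigma$ is nilpotent. So the automaton on the right is invertible, and Theorem 4.5 learns it up to isomorphism. Subtracting $I$ from the learned matrices gives an automaton for $f$. □

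## 6. Negative Results

Invertibility cannot be dropped from Theorem 4.5. For every $w\in\Sigma^{r-1}$, the function that is $1$ at $w$ and $0$ elsewhere has an automaton of size $r$. A deterministic learner needs $|\Sigma|^{r-1}-1$ membership queries to identify $w$ in the worst case. This is the standard password argument (cf. Angluin [1988]).

We next show that Theorem 3.1 cannot be deduced from eigenvalues. The example is a Cayley graph on Hankel matrices. Its eigenvalue bound is the usual one for Reed–Solomon codes.

THEOREM 6.1. *For every prime $p$, every $\lambda>0$ and every integer $k\ge2$, there are a regular graph and subspaces $U_c$ over $\mathrm{GF}(p)$ with the following properties. All nontrivial normalized eigenvalues of the graph lie in $[0,\lambda]$, and every subspace $W$ satisfies*
$$\mathbb E\operatorname{dist}(U_c,W)\ge\frac k4\,\mathbb E\operatorname{dist}(U_c,U_{c'})>0 .$$

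PROOF. Let $q\ge\max(2k,2k/\lambda)$ be a power of $p$. The vertices are the $k\times k$ Hankel matrices over $\mathrm{GF}(q)$. Join $A$ to
$$A+y\,(x^{i+j})_{0\le i,j<k}$$
for all $x,y\in\mathrm{GF}(q)$. The nontrivial characters of the vertex group correspond to the nonzero polynomials $g$ of degree at most $2k-2$. The eigenvalue belonging to $g$ is $\Pr_x[g(x)=0]$, which lies in $[0,\lambda]$.

Let $U_A=\{(v,Av):v\in\mathrm{GF}(q)^k\}$. Then $\operatorname{dist}(U_A,U_{A'})=2\operatorname{rank}(A-A')$, which is at most $2$ on every edge. The determinant of a Hankel matrix is a nonzero polynomial of degree $k$ in its entries. So a uniform Hankel matrix is nonsingular with probability at least $1-k/q\ge1/2$.

The subspaces at two independent vertices therefore have mean distance at least $k$. By the triangle inequality, their mean distance from any $W$ is at least $k/2$. Regarding the $U_A$ as spaces over $\mathrm{GF}(p)$ multiplies all their mutual distances by $\log_pq$, so the same argument applies over $\mathrm{GF}(p)$. □
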